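# The Capacity of a Quantum Associative Memory That Is Called Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Salman and Baram (2012) store $n$-bit patterns in a diagonal operator on $n$ qubits and retrieve a pattern by calling that operator exponentially many times. We ask how many patterns such an operator can hold if its phases may be chosen freely and it may be called only once. For uniformly random patterns and memoryless noise, we determine the exponential rate exactly, as a function of the size of the operator. When a fraction $\delta<1/2$ of the bits is flipped at random, the answer for $n$ qubits is $2^{(1-h(2\delta(1-\delta))+o(1))n}$, where $h$ is the binary entropy. The upper bound rests on a quantum form of cell sampling, which also bounds the capacity for $q$ adaptive calls. For an $n$-qubit operator, fixed $q$ and $\delta\to0$, correction needs at most $1+1/q$ times the redundancy needed with unlimited calls, whereas completion needs at least $(1-o(1))\log(1/\delta)/(2q)$ times that redundancy. We count calls to the operator, not the gates inside it.

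**Keywords:** associative memory, pattern completion, pattern correction, phase oracle, quantum query complexity, information bottleneck

## 1. Introduction

An associative memory returns a stored pattern when shown a damaged copy of it (Hopfield, 1982). Ventura and Martinez (2000) proposed to hold the patterns in a quantum state and retrieve them by Grover's search (Grover, 1996). Salman and Baram (2012) replaced the state by an operator, the reflection $I_M$ that changes the sign of each pattern in the memory set $M$. Their memory completes $d$ missing bits while holding on the order of $2^{n-d}$ random patterns. Each retrieval calls $I_M$ on the order of $2^{n/2}$ times.

A diagonal operator on $n$ qubits has $2^n$ phases, and $I_M$ leaves almost all of them equal to 1. The unused phases could tell the retrieval algorithm where the nearby pattern lies. This suggests optimizing the operator itself, and asking how much capacity remains when retrieval is limited to one call, or to a few. We first make the question precise. Logarithms are to base 2.

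### 1.1 Phase Oracles

A phase oracle with $L$ *cells* is an operator

$$V_f=\sum_{j=1}^{L} f_jE_j,\qquad |f_j|=1,$$

where $E_j=|j\rangle\langle j|\otimes\mathbb 1$ and the second factor is an arbitrary workspace. A diagonal unitary on $\ell$ qubits has $2^\ell$ cells. Controlled calls and inverse calls are covered by passing to the oracle $(f,\bar f,1)$, which has $2L+1$ cells. This changes none of the rates below.

### 1.2 Associative Memory

The patterns $x^1,\dots,x^m$ are independent and uniform in $\{0,1\}^n$. A *cue* $y$ is produced by choosing $i$ uniformly and passing each bit of $x^i$ independently through a fixed channel with finite output alphabet $\mathcal Y$. We write $(X,Y)$ for a uniform bit and its output, and $(X^n,Y^n)$ for $n$ independent copies. Every letter of $\mathcal Y$ has positive probability, and we assume that

$$\kappa=H(X|Y)\in(0,1).$$

In *pattern correction*, each bit is flipped with probability $\delta\in(0,1/2)$, so $\kappa=h(\delta)$. In *pattern completion*, each bit is replaced by "?" with probability $\delta\in(0,1)$, so $\kappa=\delta$.

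A *phase memory with $q$ calls* consists of a storage rule and a retrieval algorithm. The storage rule is any map from the patterns to a phase vector $f$. On cue $y$, the algorithm prepares

$$Q_{y,q}V_f\cdots Q_{y,1}V_f|\psi_y\rangle$$

and measures it with mutually orthogonal projectors $\Pi_x$, one for each possible answer. The state $\psi_y$ and the unitaries $Q_{y,t}$ are arbitrary, but do not depend on the patterns. Retrieval succeeds if the answer is $x^i$. Any randomness shared by storage and retrieval can be fixed by averaging.

A rate $R\in[0,1]$ is *achievable* with $Sn$ qubits and $q$ calls if there are such memories with $m=\lceil2^{Rn}\rceil$, $L\le2^{Sn}$ and success probability tending to 1. The *capacity* $C_q(S)$ is the supremum of the achievable rates. The operator of Salman and Baram has $S=1$, and we call $1-C_q(1)$ the *redundancy*. The patterns form a random code, so with unlimited calls the redundancy is Shannon's value $\kappa$.

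### 1.3 The Bottleneck Function

For $a\ge0$, let

$$B(a)=\sup\{I(X;U):\ I(Y;U)\le a\},$$

where $U$ ranges over finite random variables for which $X-Y-U$ is a Markov chain (Witsenhausen and Wyner, 1975; Tishby et al., 1999). The function $B$ is nondecreasing, it is concave by time sharing, and $0\le B(a)\le a$ by data processing. Hence it is 1-Lipschitz.

### 1.4 Results

Our main result (Theorem 6) is that, for every $S>\kappa$,

$$C_1(S)=B(S-\kappa).$$

Above this rate the success probability of every one-call memory tends to zero. For an operator on $n$ qubits, the formula gives

$$1-C_1(1)=\begin{cases}h\big(2\delta(1-\delta)\big)&\text{for correction,}\\[2pt] (1+o(1))\,\frac{\delta}{2}\log\frac1\delta\quad\text{as }\delta\to0&\text{for completion.}\end{cases}$$

For fixed $q\ge2$ we obtain bounds that do not match in general. If $S>\kappa/q$, all rates below $B(S-\kappa/q)$ are achievable (Theorem 2). Every achievable rate $R\le S$ satisfies $q(S-R)\ge R-B(R)$ (Theorem 5). In particular, reaching the completion rate $1-\delta$ of Salman and Baram on $n$ qubits takes at least $(\frac12-o(1))\log(1/\delta)$ calls as $\delta\to0$, however the phases are chosen.

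Section 2 proves a sampling theorem for general quantum query algorithms. Section 3 constructs the memory, and Section 4 proves the limits on time and capacity. Section 5 discusses earlier work, and Section 6 gives numerical values.

## 2. Quantum Sampling of a Phase Oracle

We attach to each oracle a low-entropy state, its *sample*. We show that an algorithm whose calls are spread over many cells cannot distinguish two random oracles whose samples are nearly indistinguishable. The calls need to be spread for only one of the two oracles, which will let us handle adaptive retrieval.

Fix a circuit with unitaries $Q_1,\dots,Q_q$ and an initial vector $\psi$ of norm at most 1. Put

$$\psi_f^1=\psi,\qquad \psi_f^{t+1}=Q_tV_f\psi_f^t,\qquad \psi_f=\psi_f^{q+1}.$$

The *weight* of cell $j$ in call $t$ is $w_f^t(j)=\|E_j\psi_f^t\|^2$.

Let $\hat a$ be the annihilation operator of a harmonic oscillator, and let $|\alpha\rangle$ be the normalized coherent state with $\hat a|\alpha\rangle=\alpha|\alpha\rangle$. Since $[\hat a,\hat a^\dagger]=1$, the vector $|\alpha^\perp\rangle=(\hat a^\dagger-\bar\alpha)|\alpha\rangle$ has norm 1, and

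$$\langle\alpha^\perp|\beta\rangle=(\beta-\alpha)\langle\alpha|\beta\rangle. \tag{1}$$

Let $f$ range over a finite family of phase vectors. For each $f$, choose a set $J_f$ of cells to be recorded classically, and let $c_f=(J_f,f|_{J_f})$. For $0<p\le1$, the sample of $f$ is

$$|F_f\rangle=|c_f\rangle\otimes\bigotimes_{t=1}^{q}\bigotimes_{j=1}^{L}\big|\sqrt p\,f_j\big\rangle, \tag{2}$$

where different records $c_f$ are orthogonal. For a threshold $\tau>0$, the total weight of the heavy unrecorded cells is

$$\varepsilon(f)=\sum_{t=1}^q\ \sum_{j\notin J_f:\ w_f^t(j)>\tau}w_f^t(j).$$

We use two standard facts about the fidelity $\mathcal F=\|\sqrt{\rho_0}\sqrt{\rho_1}\|_1$ (see Wilde, 2017). By Uhlmann's theorem, a unitary on the purifying register brings the overlap of any two given purifications to $\mathcal F$. Also, the relative entropy satisfies $D(\rho_1\|\rho_0)\ge-2\log\mathcal F\ge2(1-\mathcal F)$.

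**Theorem 1** *Let $\nu_0,\nu_1$ be distributions on the family and let $\Pi$ be a projector. For $b=0,1$, put $\rho_b=\mathbb E_{f\sim\nu_b}|F_f\rangle\langle F_f|$ and $P_b=\mathbb E_{f\sim\nu_b}\|\Pi\psi_f\|^2$. Then*

$$\big(\sqrt{P_1}-\sqrt{P_0}\big)^2\le D(\rho_1\|\rho_0)+4\sqrt{q\,\mathbb E_{f\sim\nu_0}\varepsilon(f)}+2q\sqrt{\tau(2/p)^q}.$$

**Proof** Write $K(f,g)=\langle F_f|F_g\rangle$. The $Q_t$ preserve inner products, so

$$K(f,g)\big(\|\psi\|^2-\langle\psi_f|\psi_g\rangle\big)=\sum_{t=1}^qK(f,g)\,\langle\psi_f^t|(\mathbb 1-V_f^\dagger V_g)|\psi_g^t\rangle. \tag{3}$$

We shall write the right side as a sum of inner products $\langle u_f|v_g\rangle$, in which $u_f$ is short and depends only on $f$, while $v_g$ has norm at most 1 and depends only on $g$. Fix $f$ and $t$, and split $\psi_f^t$ into three parts according to its cells.

*Recorded cells.* If $K(f,g)\ne0$, then $c_f=c_g$, so $f$ and $g$ agree on $J_f$. The part of $\psi_f^t$ on $J_f$ therefore contributes nothing.

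*Heavy cells.* Let $\chi_f^t$ be the part on the unrecorded cells of weight above $\tau$. It contributes

$$\langle F_f\otimes\chi_f^t\,|\,F_g\otimes\psi_g^t\rangle-\langle F_f\otimes V_f\chi_f^t\,|\,F_g\otimes V_g\psi_g^t\rangle.$$

Both terms have the required form, with $\|u_f\|=\|\chi_f^t\|$. Note that $\sum_t\|\chi_f^t\|^2=\varepsilon(f)$.

*Light cells.* Let $\lambda$ be the remaining part, so that $\|E_j\lambda\|^2\le\tau$ for all $j$. Extend the notation $V_z$ to all $z\in\mathbb C^L$, and define

$$\Phi(z^1,\dots,z^t)=\langle\lambda|(\mathbb 1-V_f^\dagger V_{z^t})\,Q_{t-1}V_{z^{t-1}}\cdots Q_1V_{z^1}|\psi\rangle.$$

The contribution of $\lambda$ is $K(f,g)\Phi(g,\dots,g)$. The polynomial $\Phi$ has degree at most one in each variable, so it has an expansion

$$\Phi=\sum_A\gamma_A\prod_{(s,j)\in A}(z_j^s-f_j)$$

over sets $A$ of pairs $(s,j)$. Let $e_A$ be obtained from $F_f$ by replacing the factor $|\alpha\rangle$ with $|\alpha^\perp\rangle$ at each position in $A$. By Equation 1, the $e_A$ are orthonormal and

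$$\langle e_A|F_g\rangle=K(f,g)\prod_{(s,j)\in A}\sqrt p\,(g_j-f_j).$$

Thus $u_f=\sum_A\bar\gamma_Ap^{-|A|/2}e_A$ satisfies $\langle u_f|F_g\rangle=K(f,g)\Phi(g,\dots,g)$ for every $g$.

To bound its norm, put $z_j^s=f_j+\xi_j^s/\sqrt p$, where the $\xi_j^s$ are independent uniform signs. Then

$$\|u_f\|^2=\sum_A|\gamma_A|^2p^{-|A|}=\mathbb E|\Phi(z^1,\dots,z^t)|^2.$$

Let $\varphi=Q_{t-1}V_{z^{t-1}}\cdots Q_1V_{z^1}\psi$. Averaging over $\xi^t$ alone gives

$$\mathbb E_{\xi^t}|\Phi|^2=\frac1p\sum_j|\langle\lambda|E_j|\varphi\rangle|^2\le\frac\tau p\|\varphi\|^2.$$

Each earlier factor $V_{z^s}$ multiplies the expected squared norm by $1+1/p\le2/p$. Hence $\|u_f\|^2\le\tau(2/p)^q$.

We have now written Equation 3 as $\sum_{l=1}^{3q}\langle u_{l,f}|v_{l,g}\rangle$, where $\|v_{l,g}\|\le1$ and, by the Cauchy–Schwarz inequality,

$$\sum_l\big(\mathbb E_{\nu_0}\|u_{l,f}\|^2\big)^{1/2}\le\Delta:=2\sqrt{q\,\mathbb E_{\nu_0}\varepsilon(f)}+q\sqrt{\tau(2/p)^q}.$$

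Apply Uhlmann's theorem to the purifications $\sum_f\sqrt{\nu_b(f)}|f\rangle|F_f\rangle$. It gives a unitary $\Gamma$ on the first register with

$$\sum_{f,g}\sqrt{\nu_0(f)\nu_1(g)}\;\Gamma_{fg}K(f,g)=\mathcal F.$$

Put $\Psi_b=\sum_f\sqrt{\nu_b(f)}|f\rangle|F_f\rangle|\psi_f\rangle$, a vector of norm $\|\psi\|$. Multiply Equation 3 by $\sqrt{\nu_0(f)\nu_1(g)}\,\Gamma_{fg}$ and sum over $f$ and $g$. The $l$th term on the right becomes the matrix element of $\Gamma\otimes\mathbb 1$ between $\sum_f\sqrt{\nu_0(f)}|f\rangle|u_{l,f}\rangle$ and a vector of norm at most 1. Therefore

$$\big|\,\|\psi\|^2\mathcal F-\langle\Psi_0|\Gamma|\Psi_1\rangle\,\big|\le\Delta,$$

and so $\|\Psi_0-\Gamma\Psi_1\|^2\le2(1-\mathcal F)+2\Delta$. Finally, $\Pi$ and $\Gamma$ act on different registers, so $\|\Pi\Psi_0\|=\sqrt{P_0}$ and $\|\Pi\Gamma\Psi_1\|=\sqrt{P_1}$. The triangle inequality completes the proof. ■

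## 3. Quantum Associative Memory with Few Calls

We divide the qubits of the operator into an address register and a data register. The address is a compressed version of the cue. The data register returns a short check string, from which the cue can be repaired. The same construction serves for completion and for correction.

Fix $q\ge1$, $S>\kappa/q$ and $0\le R<B(S-\kappa/q)$. By the continuity of $B$, there are $\eta>0$ and a Markov chain $X-Y-U$ with

$$I(Y;U)\le S-\kappa/q-4\eta,\qquad I(X;U)\ge R+3\eta. \tag{4}$$

### 3.1 Pattern Storage

*Addresses.* The coding theorem of Wyner (1975) and of Ahlswede and Körner (1975) states that $X^b$ can be recovered, with error tending to zero as $b\to\infty$, from separate encodings of $Y^b$ and $X^b$ at any rates above $I(Y;U)$ and $H(X|U)$ respectively. By Fano's inequality, there are thus a constant $b$ and a map $\theta_0$ from $\mathcal Y^b$ to strings of a fixed length at most $b(I(Y;U)+\eta)$, such that

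$$H\big(X^b\mid\theta_0(Y^b)\big)\le b\,(H(X|U)+\eta).$$

The address $\theta(y)$ is obtained by applying $\theta_0$ to each of the $\lfloor n/b\rfloor$ blocks of $y$. For an address $u$, define

$$A_u=\big\{x:\ \Pr[X^n=x\mid\theta(Y^n)=u]\ge2^{-n(H(X|U)+2\eta)}\big\},$$

with $A_u$ empty if $u$ never occurs. Then

$$|A_u|\le2^{n(1-R-\eta)},\qquad \Pr\big[X^n\notin A_{\theta(Y^n)}\big]\le2^{-\Omega(n)}. \tag{5}$$

The first bound follows from Equation 4. The second is Hoeffding's inequality, since the logarithm of the conditional probability is a sum of independent bounded terms.

*Check strings.* We use random binning (Slepian and Wolf, 1973) on blocks of length $b'=\lceil c\log n\rceil$. Given a block of the cue, list the pattern blocks whose conditional probability is at least $2^{-b'(\kappa+\eta)}$. The list has at most $2^{b'(\kappa+\eta)}$ members, and it misses the true block with probability $2^{-\Omega(b')}$. A random hash to $\lceil b'(\kappa+2\eta)\rceil$ bits confuses the true block with another member with probability at most $2^{-\eta b'}$. For a large enough constant $c$, some fixed hash therefore has block error at most $n^{-3}$.

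Let $\sigma(x)$ consist of the hashes of the blocks of $x$, followed by the leftover bits of $x$. A circuit of polynomial size recovers $X^n$ from $Y^n$ and $\sigma(X^n)$ with error $O(n^{-2})$, by searching each block exhaustively. After padding with zeros, cut $\sigma(x)$ into $q$ pieces $\sigma_1(x),\dots,\sigma_q(x)$ of equal length $n(\kappa+2\eta)/q+o(n)$.

*The operator.* For a single pattern $x$, define

$$V^{x}|t,u,z\rangle=\begin{cases}(-1)^{z\cdot\sigma_t(x)}|t,u,z\rangle,&x\in A_u,\\ |t,u,z\rangle,&x\notin A_u.\end{cases}$$

The memory operator is $V=\prod_iV^{x^i}$. Like $I_M$, it is a product of commuting reflections, one for each pattern. A pattern is added or removed by multiplying by its reflection.

### 3.2 Pattern Retrieval

**Algorithm 1: Retrieval with $q$ Calls**

> Given: The memory operator $V$ and a cue $y$
>
> 1. Compute $u=\theta(y)$.
> 2. For $t=1,\dots,q$, prepare $|t,u\rangle$ together with the uniform superposition over $z$. Apply $V$, apply the Hadamard transform to the last register, and measure that register.
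> 3. Concatenate the $q$ outcomes, and decode the pattern from this check string and $y$.

**Theorem 2** *Fix $q\ge1$, $S>\kappa/q$ and $0\le R<B(S-\kappa/q)$, and let $m=\lceil2^{Rn}\rceil$. For large $n$, the operator $V$ acts on at most $Sn$ qubits. Algorithm 1 uses $q$ nonadaptive calls and polynomially many other gates, and it fails with probability $O(n^{-2})$.*

**Proof** By Equation 4, the number of qubits is at most

$$n(I(Y;U)+\eta)+n(\kappa+2\eta)/q+o(n)\le n(S-\eta)+o(n).$$

For fixed $t$ and $u$, the phase of $V$ is a character of $z$. As in Bernstein and Vazirani (1997), step 2 therefore returns with certainty the sum modulo 2 of $\sigma_t(x^l)$ over all $l$ with $x^l\in A_u$.

Suppose the cue comes from $x^i$. By Equation 5, $x^i\in A_u$ except with exponentially small probability. The other patterns are independent of $u$, so the probability that one of them lies in $A_u$ is at most $(m-1)2^{-n(R+\eta)}\le2^{-\eta n}$. Outside these two events, step 3 receives $\sigma(x^i)$. Adding the decoding error gives $O(n^{-2})$. ■

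## 4. Analysis of Phase Memories

We now consider arbitrary storage rules and retrieval algorithms. The plan is to apply Theorem 1 to the retrieval algorithm, run on a superposition of all the cues of one pattern. If the sample has entropy much smaller than $m$, it hardly depends on whether that pattern is stored. If the pattern is not stored, its cues spread their calls over many cells.

### 4.1 The Spread of the Calls

Let $\mathcal T$ be the set of cues in which each letter $v$ occurs at most $(1+n^{-1/4})nP_Y(v)$ times. By Hoeffding's inequality, $\Pr[Y^n\notin\mathcal T]\le2^{-\Omega(\sqrt n)}$. The next lemma is a weighted form of the image-size bound of Ahlswede, Gács and Körner (1976), and is proved by their method.

**Lemma 3** *For every $\eta>0$, the following holds for all large $n$. Let $a\ge0$, and let $\phi:\mathcal Y^n\to[0,1]$ vanish outside $\mathcal T$ and have mean $\mu=\mathbb E\phi(Y^n)\le2^{-an}$. Put $\bar\phi(x)=\mathbb E[\phi(Y^n)\mid X^n=x]$ and*

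$$A=\{x:\ \bar\phi(x)>2^{-(a-B(a)-\eta)n}\}.$$

*Then $\mathbb E[\bar\phi(X^n)1_A(X^n)]\le2^{1-\sqrt n}\mu$.*

**Proof** We may assume $\mu=2^{-a'n}>0$, where $a'\ge a$. Markov's inequality and the Lipschitz property of $B$ give

$$2^{-n}|A|\le2^{-(a'-a+B(a)+\eta)n}\le2^{-(B(a')+\eta)n}.$$

Let $G=\{y\in\mathcal T:\Pr[X^n\in A\mid Y^n=y]\ge2^{-\sqrt n}\}$. Then

$$\mathbb E[\bar\phi\,1_A]=\mathbb E\big[\phi(Y^n)\Pr[X^n\in A\mid Y^n]\big]\le2^{-\sqrt n}\mu+\Pr[Y^n\in G].$$

If $G$ is empty we are done. Otherwise write $\Pr[Y^n\in G]=2^{-gn}$. It suffices to show that $g\ge a'+\eta/2$. All $o(1)$ terms below depend only on $n$ and the channel.

Given $Y^n=y\in G$, the bits of $X^n$ are independent. McDiarmid's inequality bounds by $e^{-2s^2/n}$ the probability that the Hamming distance from $X^n$ to $A$ deviates from its mean by $s$ in a given direction. This distance is zero with probability at least $2^{-\sqrt n}$, so its mean is at most $n^{3/4}$. Hence, except with probability $e^{-2\sqrt n}$, the string $X^n$ lies in the set $A^+$ of strings within distance $2n^{3/4}$ of $A$. This set has size $|A|2^{o(n)}$.

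Let $(\tilde X^n,\tilde Y^n)$ have the law of $(X^n,Y^n)$ conditioned on $Y^n\in G$. It follows that

$$H(\tilde X^n)\le1+\log|A^+|+ne^{-2\sqrt n}\le n\big(1-B(a')-\eta+o(1)\big).$$

Choose $l$ uniformly from $\{1,\dots,n\}$ and put $\tilde U=(l,\tilde Y^{l-1})$. The conditioning has not changed the memoryless channel from cue to pattern. Thus $\tilde X_l$ depends on $\tilde U$ only through $\tilde Y_l$, and it is independent of $\tilde X^{l-1}$ given $\tilde U$. The chain rules give

$$H(\tilde X_l\mid\tilde U)=H(\tilde X_l\mid\tilde U,\tilde X^{l-1})\le\frac1nH(\tilde X^n),\qquad \mathbb E_{\tilde U}\,D\big(P_{\tilde Y_l|\tilde U}\,\|\,P_Y\big)=g.$$

Since $G\subseteq\mathcal T$, we have $P_{\tilde Y_l}\le(1+\gamma)P_Y$ with $\gamma=n^{-1/4}$. Define $(Y,U)$ to be $(\tilde Y_l,\tilde U)$ with probability $1/(1+\gamma)$. Otherwise let $U$ be a new symbol and draw $Y$ from $((1+\gamma)P_Y-P_{\tilde Y_l})/\gamma$. Then $Y$ has law $P_Y$. Drawing $X$ from $P_{X|Y}$ gives a Markov chain $X-Y-U$ with

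$$I(Y;U)\le g+\gamma\log\frac1{\min_vP_Y(v)},\qquad H(X|U)\le H(\tilde X_l\mid\tilde U)+\gamma.$$

Therefore $B(g+o(1))\ge B(a')+\eta-o(1)$. As $B$ is nondecreasing and 1-Lipschitz, $g\ge a'+\eta/2$ for large $n$. ■

In the next lemma, the initial vectors $\psi_y$ may have norm below 1. The success probability then means the expected squared norm of the component carrying the correct answer. We write $w_{y,f}^t(j)$ for the weights on cue $y$. The lemma also covers *label retrieval*, in which each pattern is stored with an independent uniform bit and only that bit must be returned.

**Lemma 4** *Fix $\eta>0$ and let $n$ be large. Consider a memory with $m$ patterns, $L$ cells and $q$ calls, in which $\psi_y=0$ for $y\notin\mathcal T$. Suppose there are $a,k\ge0$ and sets $J_f$ such that, for all $f$, all $t$ and all $j\notin J_f$,*

$$\max_yw_{y,f}^t(j)\le2^{-kn},\qquad \sum_y\Pr[Y^n=y]\,w_{y,f}^t(j)\le2^{-(a+k)n}.$$

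*Put $\tau=2^{-(a+k-B(a)-\eta)n}$. For every $p\in(0,1]$, the success probability is at most $(\sqrt\beta+\sqrt{\mathcal E})^2$, where*

$$\mathcal E=\frac{H(c_f)+qLp\log(2e/p)}{m}+6q\,2^{-\sqrt n/2}+2q\sqrt{\tau(2/p)^q}. \tag{6}$$

*Here $\beta=2^{-\Omega(n)}$ for pattern retrieval and $\beta=1/2$ for label retrieval.*

**Proof** Fix $i$ and $x$. Apply Theorem 1 to the circuit with initial vector

$$\sum_y\sqrt{\Pr[Y^n=y\mid X^n=x]}\;|y\rangle|\psi_y\rangle,$$

unitaries $Q_t=\sum_y|y\rangle\langle y|\otimes Q_{y,t}$, and projector $\Pi_x$. Let $\nu_0$ be the law of the stored vector $f$, and let $\nu_1$ be its law given $x^i=x$. We average each quantity in the theorem over uniform $i$ and $x$.

The average of $P_1$ is the success probability. Under $\nu_0$ the oracle is independent of $x$. The average of $P_0$ is therefore at most the probability of guessing $X^n$ from $Y^n$ alone, which is $\beta=(\sum_v\max_sP_{XY}(s,v))^n$. This is exponentially small because $\kappa>0$.

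Let $F$ denote the register holding the sample. The average of $D(\rho_1\|\rho_0)$ is $\frac1m\sum_iI(x^i;F)$. The patterns are independent, so the chain rule and strong subadditivity give

$$\sum_iI(x^i;F)\le I(x^1,\dots,x^m;F)\le H(\rho_0).$$

Each oscillator in Equation 2 has mean occupation number $p$. Its entropy is at most that of a geometric distribution with mean $p$, namely $\log(1+p)+p\log(1+1/p)\le p\log(2e/p)$. By subadditivity, $H(\rho_0)\le H(c_f)+qLp\log(2e/p)$.

Finally, fix $f$, $t$ and $j\notin J_f$, and apply Lemma 3 to $\phi(y)=2^{kn}w_{y,f}^t(j)$. In the circuit belonging to $x$, cell $j$ has weight $2^{-kn}\bar\phi(x)$, which exceeds $\tau$ exactly when $x\in A$. The mean weights in each call sum to at most 1. Hence, for every fixed $f$, the average of $\varepsilon(f)$ over $x$ is at most $q2^{1-\sqrt n}$. Since $\nu_0$ does not depend on $x$, the same bound holds after averaging over $f\sim\nu_0$.

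By Jensen's inequality, the average of $(\sqrt{P_1}-\sqrt{P_0})^2$ is at most $\mathcal E$. Minkowski's inequality then gives the claim. For label retrieval, we condition $\nu_1$ on the $i$th pattern together with its label, and let $\Pi$ project onto that label. The only change is that the average of $P_0$ is at most $1/2$. ■

### 4.2 Time Complexity Analysis

**Theorem 5** *Fix $R\in(0,1]$ and $\eta>0$. Let $m=\lceil2^{Rn}\rceil$, and let $L\ge m$ and $q\ge1$ depend arbitrarily on $n$. If*

$$q\log\frac{n^3L}{m}\le\big(R-B(R)-\eta\big)n, \tag{7}$$

*then every phase memory with $L$ cells and $q$ adaptive calls retrieves the pattern with probability $O(n^{-2})$. It retrieves a one-bit label with probability at most $1/2+O(1/n)$.*

**Proof** Equation 7 implies $q\le n$, $\log L=O(n)$ and $\eta<R$. Round all phases to $2^n$th roots of unity, and set $\psi_y=0$ for $y\notin\mathcal T$. These steps change the success probability by $2^{-\Omega(\sqrt n)}$.

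Put $k=0$ and $a=R-\eta/4$. Let $J_f$ consist of the cells whose mean weight exceeds $2^{-an}$ in some call. Then $|J_f|\le q2^{an}$. A cell and its phase are described by $O(n)$ bits, so $H(c_f)/m\le2^{-\Omega(n)}$.

Apply Lemma 4 with $\eta/4$ in place of $\eta$ and with $p=2m/(n^3L)$. Since $B(a)\le B(R)$, we have $\tau\le2^{-(R-B(R)-\eta/2)n}$. Equation 7 now gives

$$\tau(2/p)^q\le2^{-\eta n/2},\qquad \frac{qLp\log(2e/p)}m=\frac{2q}{n^3}\log\frac{en^3L}m=O(n^{-2}).$$

Thus $\mathcal E=O(n^{-2})$. ■

Unused cells can always be added to ensure $L\ge m$. For fixed $q$, every rate $R\le S$ that is achievable with $Sn$ qubits therefore satisfies

$$q(S-R)\ge R-B(R). \tag{8}$$

### 4.3 Capacity Analysis

For one call the argument can be sharpened in two ways. The call must supply about $\kappa n$ bits, so only cells of very small weight matter. Also, the weights do not depend on $f$, so their means can be made uniformly small in advance.

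**Theorem 6** *For every $S>\kappa$,*

$$C_1(S)=B(S-\kappa).$$

*Moreover, for fixed $R>B(S-\kappa)$, every one-call phase memory with $m\ge2^{Rn}$ patterns and $L\le2^{Sn}$ cells succeeds with probability at most $2^{-\Omega(\sqrt n)}$.*

**Proof** Theorem 2 gives $C_1(S)\ge B(S-\kappa)$, so it remains to prove the second statement. Since $B(S-\kappa)<S$, we may decrease $R$ and assume $R<S$. Choose $\eta\in(0,\kappa)$ with $R\ge B(S-\kappa)+4\eta$, and put $k=\kappa-\eta$.

Write $\psi_y=\psi_y'+\psi_y''$, where $\psi_y'$ is the part on the cells of weight above $2^{-kn}$. The success probability is at most twice the sum of the success probabilities of the two parts.

There are at most $2^{kn}$ cells of weight above $2^{-kn}$. For every $f$, the vector $Q_{y,1}V_f\psi_y'$ lies in the span of the vectors $Q_{y,1}E_j\psi_y$ belonging to these cells. Let $\Lambda_y$ project onto this span. The part $\psi_y'$ yields the answer $x$ with probability at most $\min\{1,\operatorname{tr}\Pi_x\Lambda_y\}$, whatever $f$ is, and $\sum_x\operatorname{tr}\Pi_x\Lambda_y\le2^{kn}$. Its success probability is therefore at most

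$$\Pr\big[P_{X^n|Y^n}(X^n|Y^n)>2^{-(\kappa-\eta/2)n}\big]+2^{-(\kappa-\eta/2)n}\,2^{kn}.$$

This is exponentially small by Hoeffding's inequality.

Now consider $\psi_y''$, and replace it by zero for $y\notin\mathcal T$ at a cost of $2^{-\Omega(\sqrt n)}$. Let $\mu_j$ be the mean weight of cell $j$. Replace this cell by $\max\{1,\lceil2^{Sn}\mu_j\rceil\}$ copies carrying the same phase, and replace $|j\rangle$ by the uniform superposition of the copies. This isometry preserves the success probability. There are now at most $2^{Sn+1}$ cells. Each has weight at most $2^{-kn}$ on every cue and mean weight at most $2^{-Sn}$.

Apply Lemma 4 with $J_f$ empty, $a=S-k$ and $p=2^{(R-S-\eta)n}$. By the Lipschitz property, $B(a)\le B(S-\kappa)+\eta\le R-3\eta$. Hence

$$\tau/p=2^{(B(a)+2\eta-R)n}\le2^{-\eta n}.$$

The first term of Equation 6 is $O(n2^{-\eta n})$. Thus $\mathcal E\le2^{-\Omega(\sqrt n)}$, as required. ■

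Algorithm 1 uses a classical address and puts only the data register in superposition. Theorem 6 shows that no other use of a single call, and no other choice of complex phases, improves on its rate.

#### 4.3.1 Completion Capacity

**Theorem 7** *For pattern completion and every fixed $q\ge1$, the redundancy $r=1-C_q(1)$ satisfies*

$$\frac{\delta}{2q}\log\frac1{2(q+1)h(\delta/2)}\le r\le h(\delta/2).$$

*In particular, $1-C_1(1)=(1+o(1))\frac\delta2\log\frac1\delta$ as $\delta\to0$. Moreover, $C_q(1)\ge1-\delta$ is possible only if $(q+1)2^{2q+1}\ge1/\delta$.*

**Proof** Let $U$ equal $Y$ when the bit is present and a fair coin when it is missing. Then $I(Y;U)=1-\delta$ and $I(X;U)=1-h(\delta/2)$. Theorem 2 gives $r\le h(\delta/2)$.

For the other direction, take any Markov chain $X-Y-U$. Let $Z$ indicate that the bit is missing. Let $Z'$ indicate that the best guess of $X$ from $U$ is wrong, and put $s=\Pr[Z'=1]$. Since $h(v)\ge2\min\{v,1-v\}$, we have $s\le H(X|U)/2$.

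Given $X$, the variables $Y$ and $Z$ determine each other, and $Z$ is independent of $X$. Therefore

$$I(Y;U)-I(X;U)=I(Y;U|X)=I(Z;U,X)\ge I(Z;Z').$$

Given $Z=1$, the bit $X$ is uniform and independent of $U$, so $Z'$ is a fair coin. Keeping only the term $Z=1$ of $I(Z;Z')=\mathbb E_ZD(P_{Z'|Z}\|P_{Z'})$ gives

$$I(Z;Z')\ge\frac\delta2\log\frac1{4s(1-s)}\ge\frac\delta2\log\frac1{2(1-I(X;U))}.$$

Taking the supremum over $U$, we obtain for every $a\ge0$

$$a-B(a)\ge\frac\delta2\log\frac1{2(1-B(a))}.$$

By continuity, Equation 8 holds at $S=1$ and $R=1-r$. It gives $R-B(R)\le qr$, and hence $1-B(R)\le(q+1)r$. Thus

$$qr\ge\frac\delta2\log\frac1{2(q+1)r}.$$

Substituting $r\le h(\delta/2)$ in the logarithm proves the lower bound. For $q=1$, both bounds are asymptotic to $\frac\delta2\log\frac1\delta$. If $r\le\delta$, the last display gives $2q\ge\log\frac1{2(q+1)\delta}$, which is the final claim. ■

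#### 4.3.2 Correction Capacity

**Theorem 8** *For pattern correction,*

$$C_1(1)=1-h\big(2\delta(1-\delta)\big),\qquad C_q(1)\ge1-(1+1/q)\,h(\delta).$$

*Furthermore, consider memories with $m=\lceil2^{Rn}\rceil$ for a fixed $R\in(0,1]$ and with success probability bounded away from zero. For fixed $q$ they require $L\ge m^{1+4\delta(1-\delta)/q-o(1)}$ cells. If $L\le m\,n^{O(1)}$, they require $\Omega(n/\log n)$ calls.*

**Proof** Write $\delta*v=\delta(1-v)+(1-\delta)v$, and let $h^{-1}$ take values in $[0,1/2]$. In any Markov chain $X-Y-U$, the bit $X$ is obtained from $Y$ by an independent flip of probability $\delta$. Mrs. Gerber's lemma (Wyner and Ziv, 1973) states that then $H(X|U)\ge h(\delta*h^{-1}(H(Y|U)))$. Equality holds when $U$ is obtained from $Y$ through a binary symmetric channel. Hence

$$B(a)=1-h\big(\delta*h^{-1}(1-a)\big),\qquad0\le a\le1.$$

Theorem 6 gives $C_1(1)=B(1-h(\delta))=1-h(\delta*\delta)$. Theorem 2 and the Lipschitz property give $C_q(1)\ge B(1)-h(\delta)/q$, and $B(1)=1-h(\delta)$.

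Expanding $h$ to second order at $1/2$ shows that $B'(0)=(1-2\delta)^2$. By concavity, $R-B(R)\ge4\delta(1-\delta)R$. The remaining claims follow from Theorem 5. ■

The capacity statements also hold when exactly $d=\lfloor\delta n\rfloor$ uniformly chosen bits are missing or faulty. Under memoryless noise this event has probability $\Theta(n^{-1/2})$. Our bounds on the failure and success probabilities of pattern retrieval are all $O(n^{-2})$, so they still tend to zero after conditioning on it.

## 5. Comparison to Previous Works

Salman and Baram (2012) prove the rate $1-\delta$ for completion and the rate $1-\delta-h(\delta)$ for correction, with exponentially many calls to a fixed operator. By Theorem 8, an operator on the same number of qubits exceeds their correction rate with any constant $q>h(\delta)/\delta$ calls. By Theorem 7, no number of calls that is independent of $\delta$ reaches their completion rate for all $\delta$. Memories based on stored states (Ventura and Martinez, 2000; Trugenberger, 2001) or on general quantum channels (Labay-Mora et al., 2024) use different resources, and our bounds do not apply to them.

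Phase memories include the quantum bit-probe schemes of Radhakrishnan, Sen and Venkatesh (2000), who proved trade-offs for exact set membership. Sen and Venkatesh (2001) proved a predecessor lower bound in a restricted quantum cell-probe model. Hashemian (2026) bounds the size of a single quantum state that answers near-neighbor queries, which leaves open the case of coherent access to a stored table.

The closest lower bounds concern classical near-neighbor search. Panigrahy, Talwar and Wieder (2008, 2010) used cell sampling to obtain space bounds of the form $m^{1+\Omega(1/q)}$. For randomized algorithms and $w$-bit cells, their 2010 result bounds $(Lwq^4/m)^{2q}$ from below by a robust expansion parameter. The plan of Section 4 follows theirs, and Lemma 3 plays the role of their weak shattering property. Theorem 5 obtains a bound of this type, with exponent $q$, against adaptive calls in superposition. It treats only cells that hold one phase, whereas their results allow long words.

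Andoni, Laarhoven, Razenshteyn and Waingarten (2016) proved tight space exponents for one classical probe and, with short words, for two. Their two-probe proof passes through a one-query quantum algorithm. It uses the method of Kerenidis and de Wolf (2004), who separate large amplitudes from small ones and produce the latter from a phase state. A one-query quantum argument for label retrieval is thus implicit in that work. Theorem 6 concerns the whole pattern, and determines the trade-off at all rates and for every channel of Section 1.2, including the shift by $\kappa$. We know of no earlier result of this kind, nor of an earlier analogue of Theorem 5 for adaptive quantum calls.

The proof of Theorem 1 borrows three ideas. The telescoping identity and its factorization come from the adversary method (Ambainis, 2002; Lee et al., 2011). The use of Uhlmann's theorem follows Klauck et al. (2007). The second-moment computation resembles the analysis of block-multilinear polynomials by Aaronson and Ambainis (2015). The step we believe to be new is the factorization through coherent-state samples, which tolerates heavy cells and requires spread on one side only.

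The construction of Section 3 is assembled from the known coding theorems cited there. Bottleneck expressions have also appeared in classical pattern recognition with compressed data (Westover and O'Sullivan, 2008).

## 6. Numerical Examples

Table 1 evaluates the correction rates for an operator on $n$ qubits. For instance, when a tenth of the bits are faulty, one call retrieves from among about $2^{0.320n}$ patterns, and no diagonal operator on $n$ qubits supports a larger exponent.

| $\delta$ | One call, exact capacity | Rate proved by Salman and Baram, about $2^{n/2}$ calls | Shannon limit |
|---|---|---|---|
| 0.01 | 0.860 | 0.909 | 0.919 |
| 0.05 | 0.547 | 0.664 | 0.714 |
| 0.10 | 0.320 | 0.431 | 0.531 |
| 0.20 | 0.096 | 0.078 | 0.278 |

Table 1: Storage rates for pattern correction.

For completion with $\delta=0.1$, Theorem 7 gives a one-call rate of at least $1-h(0.05)\approx0.714$, compared with $0.9$ for unlimited calls. For $\delta=0.001$, it shows that the rate $1-\delta$ cannot be reached with three calls.

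## 7. Conclusion

For random patterns and memoryless noise, a diagonal operator on $Sn$ qubits that is called once has capacity exactly $B(S-\kappa)$ whenever $S>\kappa$. At low noise and on $n$ qubits, the restriction to one call doubles the redundancy of correction and multiplies that of completion by about $\frac12\log(1/\delta)$. For $q\ge2$ calls we have given upper and lower bounds, but not the exact capacity. In particular, it remains open whether a second call lowers the constant $\frac12$ in the redundancy of completion.
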